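\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Adaptive Removal of Multiple Viruses in the Mean-Field Model: A Single-Host Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defender who does not know how fast malware spreads can let the patching rate of each host grow at a speed proportional to its probability of infection. Lee, Clark, Alomair, Bushnell, and Poovendran proved that this rule asymptotically removes all competing and coexisting viruses in a mean-field model of a finite network. Their proof, and a shorter single-virus proof of Xu, Lu, Xu, and Zhan, construct a Lyapunov function for the whole network and apply LaSalle's invariance principle. In this paper, we prove the theorem by integrating the dynamics of one host over a short time window. The proof needs no Lyapunov function, no sum over the network, and no stability theorem. It shows that, in this model, the infection probability of a host that follows the rule tends to zero however the other hosts are patched. We also give a short proof that adaptive packet filtering removes all viruses in the same model, provided the network is undirected and all patching rates are bounded away from zero.
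\end{abstract}

\section{Introduction}
\label{sec:introduction}
Patching removes malware from a host but takes the host out of service, so it should be done no more often than necessary. The necessary rate depends on propagation parameters that the defender rarely knows, especially when several viruses assist or displace one another. This motivates defenses that adjust the rate to the infections they observe.

Lee, Clark, Alomair, Bushnell, and Poovendran~\cite{lee} studied such defenses in a mean-field Susceptible-Infected-Susceptible (SIS) model with multiple viruses. Let $\bar{x}_i(t)$ be the probability that host $i$ carries some virus, and let $\beta_i(t)$ be its patching rate. Their main result on adaptive mitigation \cite[Theorem~6]{lee} is that the rule $\dot{\beta}_i=\alpha\bar{x}_i$, with $\alpha>0$, drives every $\bar{x}_i$ to zero, whatever the propagation rates.

The proofs in \cite{lee} and in the earlier single-virus work \cite{xu} balance the infection that hosts pass to each other against the growth of all the patching rates. This balance is recorded in a Lyapunov function, and an invariance principle then gives convergence.

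In this paper, we show that no such balance is needed. It is enough that infection reaches a host at a bounded rate. An infection probability that is large at some time must then have been large throughout a preceding window of fixed length. Infinitely many such windows would push the patching rate to infinity, but at a high enough patching rate no such window can occur. Our contributions, all for the mean-field model of \cite{lee} on a finite undirected network, are the following.
\begin{itemize}
\item We prove \cite[Theorem~6]{lee} in full by one-variable calculus. The number of viruses, their interactions, the topology, the gain $\alpha>0$, and the initial infection are arbitrary.

\item The same proof applies to each host separately, for arbitrary continuous patching rates at the other hosts and any continuous filtering probability. It therefore also gives the result on joint patching and filtering \cite[Corollary~2]{lee}.

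\item We derive the removal theorem for adaptive filtering \cite[Theorem~8]{lee} from one scalar inequality. As in the original proof, the patching rates must be bounded away from zero.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:model} describes the adversary and the defense, and Section~\ref{sec:dynamics} states the dynamics. Section~\ref{sec:patching} proves the patching theorem. It also bounds the patching rates and points out an error in the static bound of \cite[Theorem~5]{lee}, which we do not use. Section~\ref{sec:filtering} treats filtering, and Section~\ref{sec:conclusion} gives conclusions.

\section{Related Work}
\label{sec:related}
The model and both update rules are taken from \cite{lee}. There the patching theorem is proved by establishing a passivity inequality for $\frac12\sum_i\bar{x}_i^2$, adding a piecewise quadratic function of each $\beta_i$, and checking the sign of the derivative in two cases. LaSalle's principle is then applied and the limiting invariant set is identified.

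The simplest earlier proof known to us is due to Xu, Lu, Xu, and Zhan \cite[Theorem~3]{xu}, who had analyzed the same rule for a single virus. In our notation, they show that
\begin{equation}
\label{eq:xu}
\sum_i\bar{x}_i+\frac{1}{2\alpha}\sum_i(\beta_i-b_i)^2
\end{equation}
has derivative at most $-\sum_i\bar{x}_i$ when the constants $b_i$ are large enough, and they conclude by LaSalle's principle. Their argument carries over to multiple viruses, so we take it as the benchmark.

Walsh, Ye, Anderson, and Sun \cite{walsh} study multiplicative adaptive gains acting on the infection or recovery rates of a single virus. They prove both removal and convergence of the gains to positive finite limits. For infection-rate control, they split the nodes according to whether an integral of the infection level is finite, using Barbalat's lemma for one class and a linear comparison system for the other. They also remark that removal is easier to establish than the claim about the gains \cite[Remark~2]{walsh}.

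Two ideas in our proof are classical. Raising a gain monotonically until it overcomes an unknown plant or disturbance is the principle of high-gain adaptive control; see, for example, \cite{ilchmann}. Turning a large value of a function into a window of large values is the main step in the usual proof of Barbalat's lemma \cite[Lemma~8.2]{khalil}. Our simplification consists of treating the rest of the network as a bounded disturbance and using one window twice: to make the gain diverge, and to contradict its divergence.

\section{Model and Preliminaries}
\label{sec:model}
This section recalls the adversary and the defense of \cite{lee}.

\subsection{Adversary Model}
The network is a finite undirected graph with host set $N$, in which $N_i$ is the set of neighbors of $i$. There is a finite set $V$ of viruses. Each pair of viruses either competes or coexists, and $C_v\subseteq V\setminus\{v\}$ is the set of competitors of $v$. The state of a host is the set $S\subseteq V$ of viruses it carries, no two of which compete.

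A host carrying $v$ sends packets at rate $\mu^v$ to each neighbor that lacks $v$. A recipient in state $S$ is infected with probability $p^{S,v}$, in which case it moves to $(S\setminus C_v)\cup\{v\}$. We write
\[
\lambda^{S,v}=p^{S,v}\mu^v,\qquad
\hat{\lambda}=\sum_{v\in V}\lambda^{\emptyset,v}.
\]

\subsection{Network Defense Model}
Host $i$ is patched at rate $\beta_i(t)\geq0$, and a patch removes all of its viruses. Each packet is inspected with probability $q(t)\in[0,1]$, and a host caught sending malware is also cleaned completely. The functions $\beta_i$ and $q$ are continuous. Patching without filtering is the case $q\equiv0$.

\section{Multi-Virus Propagation Dynamics}
\label{sec:dynamics}
This section states the mean-field equations and extracts the equation for the probability that a host is infected.

Let $x_i^S$ be the probability that host $i$ is in state $S$, and put
\[
\bar{x}_i=\sum_{S\neq\emptyset}x_i^S,\qquad
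\bar{x}_i^v=\sum_{S\ni v}x_i^S.
\]
In the mean-field model, for each $v\notin S$, host $i$ moves from $S$ to $(S\setminus C_v)\cup\{v\}$ at rate $\lambda^{S,v}\sum_{j\in N_i}\bar{x}_j^v$. It moves from $S\neq\emptyset$ to $\emptyset$ at rate
\[
\beta_i+q\sum_{v\in S}\mu^v\sum_{j\in N_i}(1-\bar{x}_j^v).
\]
With $r_i^{S\to T}$ denoting these rates, the dynamics \cite[Eqs.~(7)--(9)]{lee} are
\begin{equation}
\label{eq:forward}
\dot{x}_i^S=\sum_{T\neq S}\left(r_i^{T\to S}x_i^T-r_i^{S\to T}x_i^S\right).
\end{equation}

Each $(x_i^S)_S$ starts as an arbitrary probability vector. As usual for forward equations it remains one, because the right side of (\ref{eq:forward}) sums to zero over $S$ and is nonnegative when $x_i^S=0$. Under the update rules below, $\beta_i$ grows at most linearly and $q\leq1$, so solutions exist for all $t\geq0$.

When (\ref{eq:forward}) is summed over $S\neq\emptyset$, transitions between nonempty states cancel, leaving
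\begin{equation}
\label{eq:xbar}
\dot{\bar{x}}_i=(1-\bar{x}_i)\sum_{j\in N_i}\sum_{v\in V}\lambda^{\emptyset,v}\bar{x}_j^v-\beta_i\bar{x}_i-qf_i.
\end{equation}
Here
\[
f_i=\sum_{v\in V}\mu^v\bar{x}_i^v\sum_{j\in N_i}(1-\bar{x}_j^v)\geq0
\]
is the rate at which host $i$ sends malware packets. For $q\equiv0$, (\ref{eq:xbar}) is the equation for which \cite[Theorem~6]{lee} is stated.

\section{Patching-Based Adaptive Mitigation}
\label{sec:patching}
This section proves the main theorem and compares the proof with the earlier ones. We then examine the size of the patching rates.

\subsection{Adaptive Patching Strategy}
The update rule at host $i$ is
\begin{equation}
\label{eq:rule}
\dot{\beta}_i=\alpha\bar{x}_i,\qquad \alpha>0,\quad\beta_i(0)\geq0.
\end{equation}

\begin{theorem}
\label{thm:patching}
In the model (\ref{eq:forward}), every host $i$ that follows (\ref{eq:rule}) satisfies $\lim_{t\to\infty}\bar{x}_i(t)=0$. In particular, if all hosts follow (\ref{eq:rule}), then all viruses are asymptotically removed, with or without filtering.
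\end{theorem}

\begin{IEEEproof}
Write $x=\bar{x}_i$ and $\beta=\beta_i$, and fix $c>\hat{\lambda}|N_i|$. By (\ref{eq:rule}), $\beta$ is nonnegative and nondecreasing. Since probabilities lie in $[0,1]$, (\ref{eq:xbar}) gives
\begin{equation}
\label{eq:local}
\dot{x}\leq c-\beta x\leq c.
\end{equation}

Suppose that $x(t_k)\geq2\epsilon$ for some $\epsilon>0$ and some times $t_k\to\infty$. Put $h=\epsilon/c$ and discard any $t_k<h$. Since $\dot{x}\leq c$, we have $x\geq\epsilon$ on the window $[t_k-h,t_k]$. Integrating (\ref{eq:rule}) and (\ref{eq:local}) over this window yields
\begin{align}
\beta(t_k)-\beta(t_k-h)&\geq\alpha\epsilon h,\label{eq:up}\\
x(t_k)-x(t_k-h)&\leq\bigl(c-\epsilon\beta(t_k-h)\bigr)h.\label{eq:down}
\end{align}
By (\ref{eq:up}), the nondecreasing function $\beta$ has no finite limit, so $\beta\to\infty$. The right side of (\ref{eq:down}) then tends to $-\infty$, while the left side is at least $-1$. This is a contradiction.
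\end{IEEEproof}

\subsection{Comparison with Lyapunov Analysis}
The proof in \cite{xu} is also short on the page, but it has three ingredients that are absent here. The first is the function (\ref{eq:xu}), which must be designed so that the terms $\beta_i\bar{x}_i$ cancel. The second is a sum over the network, which charges the infection received by each host to its neighbors. The third is LaSalle's principle, which rests on the compactness and invariance of limit sets \cite[Lemma~4.1 and Theorem~4.4]{khalil}. One can replace LaSalle's principle by a more elementary tool such as Barbalat's lemma, but the first two ingredients remain. The whole proof of Theorem~\ref{thm:patching} is about as long as the proof of that lemma alone.

One could also start from (\ref{eq:local}) and distinguish two cases in the spirit of \cite{walsh}, using Barbalat's lemma if $\beta$ is bounded and a comparison equation if it is not. Inequalities (\ref{eq:up}) and (\ref{eq:down}) replace the case distinction and both tools.

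Our proof never bounds $\beta_i$, and in the generality of Theorem~\ref{thm:patching} no bound exists. Take two adjacent hosts, one virus with $\lambda=\lambda^{\emptyset,v}>0$, and $q\equiv0$. Let host~2 be infected and never patched, so that $\bar{x}_2\equiv1$, and let host~1 follow (\ref{eq:rule}). Then
\[
\dot{\bar{x}}_1=\lambda(1-\bar{x}_1)-\beta_1\bar{x}_1,
\]
and $\bar{x}_1\to0$ by Theorem~\ref{thm:patching}. If $\beta_1$ were bounded, we would have $\dot{\bar{x}}_1\to\lambda$, which is impossible. The theorem thus covers unbounded trajectories, to which LaSalle's principle does not apply.

\subsection{Adaptive Patching Rate Analysis}
When all hosts follow the rule, the function (\ref{eq:xu}) also shows that the rates stay bounded. This is not part of the statement of \cite[Theorem~6]{lee}, and Theorem~\ref{thm:patching} does not depend on it. We record it for completeness, using the computation of \cite{xu} with $b_i=\hat{\lambda}|N_i|$.

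\begin{proposition}
\label{prop:rates}
If all hosts in the model (\ref{eq:forward}) follow (\ref{eq:rule}), then each $\beta_i$ has a finite limit $\beta_i^\ast$. With $b_i=\hat{\lambda}|N_i|$,
\[
\sum_{i\in N}(\beta_i^\ast-b_i)^2\leq\sum_{i\in N}\left[(\beta_i(0)-b_i)^2+2\alpha\bar{x}_i(0)\right].
\]
\end{proposition}

\begin{IEEEproof}
Sum (\ref{eq:xbar}) over $i$. Since $\bar{x}_j^v\leq\bar{x}_j$ and the graph is undirected,
\[
\frac{d}{dt}\sum_i\bar{x}_i\leq\sum_i(b_i-\beta_i)\bar{x}_i
=-\frac{1}{2\alpha}\frac{d}{dt}\sum_i(\beta_i-b_i)^2.
\]
Integration gives the stated bound with $\beta_i(t)$ in place of $\beta_i^\ast$. Each $\beta_i$ is therefore bounded as well as nondecreasing, and we let $t\to\infty$.
\end{IEEEproof}

\subsection{A Remark on Static Patching}
For known propagation rates, \cite[Theorem~5]{lee} bounds the passivity index of the dynamics with $q\equiv0$. This index is the least $\rho$ for which a storage function $W$ satisfies
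\[
\dot{W}\leq\sum_{i\in N}(\rho-\beta_i)\sum_{S\neq\emptyset}(x_i^S)^2.
\]
The explicit bound printed in the arXiv version is too small. For two adjacent hosts and one virus of rate $\lambda>0$, it reads $\rho\leq\lambda/6+\lambda/12=\lambda/4$. However, for $\beta_1=\beta_2=\lambda/2$, the state $\bar{x}_1=\bar{x}_2=1/2$ is an equilibrium of (\ref{eq:xbar}). There $\dot{W}=0$ for every $W$, which forces $\rho\geq\lambda/2$. The adaptive removal theorems of \cite{lee} do not depend on this bound.

\section{Adaptive Packet Filtering-Based Mitigation}
\label{sec:filtering}
This section treats the filtering rule of \cite{lee}, which raises $q$ at a speed proportional to the total malware traffic $F=\sum_{i\in N}f_i$ until $q$ reaches $1$. For $\gamma>0$ and $q(0)\in[0,1]$, the rule is
\begin{equation}
\label{eq:filter}
q(t)=\min\left\{1,\;q(0)+\gamma\int_0^tF(s)\,ds\right\}.
\end{equation}

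Some patching is necessary, because without it a network in which every host is in the same nonempty state never changes. The proof of \cite[Theorem~8]{lee} uses positive constant patching rates, and we make the hypothesis explicit.

\begin{theorem}
\label{thm:filtering}
In the model (\ref{eq:forward}), suppose that $q$ follows (\ref{eq:filter}) and that $\beta_i(t)\geq b>0$ for all $i$ and $t$. Then $\bar{x}_i^v(t)\to0$ for all $i\in N$ and $v\in V$.
\end{theorem}

\begin{IEEEproof}
A host acquires $v$ only from a packet of $v$, and $\lambda^{S,v}\leq\mu^v$. Among the ways of losing $v$, we keep only patching and the detection of packets of $v$. Then (\ref{eq:forward}) gives
\[
\dot{\bar{x}}_i^v\leq\mu^v\sum_{j\in N_i}\left[(1-\bar{x}_i^v)\bar{x}_j^v-q\bar{x}_i^v(1-\bar{x}_j^v)\right]-b\bar{x}_i^v.
\]
Let $Z=\sum_{i,v}\bar{x}_i^v\leq|N||V|$. Since the graph is undirected, summing over $i$ and $v$ yields
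\[
\dot{Z}\leq(1-q)F-bZ\leq\dot{q}/\gamma-bZ.
\]
The second inequality holds because $\dot{q}=\gamma F$ before $q$ reaches $1$, and $1-q=\dot{q}=0$ afterwards. Multiplying by $e^{bs}$, integrating over $s\in[t/2,t]$, and using $\dot{q}\geq0$, we obtain
\[
Z(t)\leq|N||V|e^{-bt/2}+\frac{q(t)-q(t/2)}{\gamma}.
\]
The right side tends to zero, because $q$ is nondecreasing and bounded.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusion}
We proved the adaptive patching theorem of \cite{lee} from the inequality $\dot{x}\leq c-\beta x$ at a single host. The topology and the interactions between viruses enter only through the constant $c$, so a host that follows the rule needs no cooperation from its neighbors. If all hosts follow it, the patching rates also stay bounded. For undirected networks with patching rates bounded away from zero, the filtering theorem likewise reduces to one scalar inequality.

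All of these results concern the mean-field equations. We have not treated the event-driven implementations described in \cite{lee}, in which the rates are random, or the non-monotone patching rule of that paper, for which our use of monotonicity fails.

\begin{thebibliography}{9}

\bibitem{lee}
P.~Lee, A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Adaptive mitigation of multi-virus propagation: A passivity-based approach,'' arXiv:1603.04374, 2016. Theorem and equation numbers refer to the arXiv version.

\bibitem{xu}
S.~Xu, W.~Lu, L.~Xu, and Z.~Zhan, ``Adaptive epidemic dynamics in networks: Thresholds and control,'' arXiv:1311.2180, 2013.

\bibitem{walsh}
L.~Walsh, M.~Ye, B.~D.~O. Anderson, and Z.~Sun, ``Decentralised adaptive-gain control for eliminating epidemic spreading on networks,'' arXiv:2305.16658, 2023.

\bibitem{ilchmann}
A.~Ilchmann and E.~P. Ryan, ``On tracking and disturbance rejection by adaptive control,'' \emph{Systems \& Control Letters}, vol.~52, pp.~137--147, 2004.

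\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
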